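\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{assume}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\sF}{{\mathscr F}}
\newcommand{\sH}{{\mathscr H}}
\newcommand{\sW}{{\mathscr W}}
\newcommand{\rE}{{\mathrm E}}
\newcommand{\rP}{{\mathrm P}}
\newcommand{\rd}{{\mathrm d}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title[When pointwise adaptation costs no logarithm]
{Density Deconvolution with Periodic Zeros:\\ When Pointwise Adaptation Costs No Logarithm}
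\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Estimating a function of unknown H\"older smoothness at a point usually costs a logarithmic factor in the rate. Such a factor appears in the adaptive deconvolution bound of Goldenshluger and Kim for errors whose characteristic function has periodic zeros. We determine when it is needed. The error is the sum of a bounded integer--valued variable and $\gamma\ge0$ standard uniform variables, all independent, and $m\ge1$ is the largest multiplicity of a real zero of its characteristic function. The density is $\alpha$--H\"older on the whole line and is bounded by a multiple of $|x|^{-q}$, $q\ge0$. If $m=\gamma=1$, adaptation to $\alpha$ in the mean square always costs the logarithm. In every other case it does so if and only if $q>\alpha/(\alpha+1)$. In particular, with no tail condition, a single estimator attains the minimax rate for all $\alpha$ up to any prescribed bound. This rate is $n^{-\alpha/(2m\alpha+2m)}$ for ${\rm Bin}(m,1/2)$ errors and $n^{-\alpha/(2m\alpha+4m-1)}$ for the sum of $m\ge2$ uniform errors. If smoothness is assumed only near the point of estimation, these rates are unchanged, but the logarithmic price returns.

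\medskip
\noindent\textbf{\textit{AMS subject classification:}} 62G07, 62G20

\noindent\textbf{\textit{Keywords and phrases:}} Density Deconvolution, Adaptive Estimation, Price of Adaptation, Lower Bounds, Zero Multiplicity, Heavy Tails
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a random variable with unknown density $f$, and let $\epsilon$ be an independent error with known distribution. The data are $n$ independent copies $Y_1,\ldots,Y_n$ of
\[
Y=X+\epsilon ,
\]
and the target is the value of $f$ at a fixed point, which we take to be the origin. For an estimator $\hat f$ of $f(0)$ and a class of densities $\sF$, the risk, the maximal risk and the minimax risk are
\[
\cR_n[\hat f,f]:=\big[\rE_f|\hat f-f(0)|^2\big]^{1/2},\qquad
\cR_n[\hat f;\sF]:=\sup_{f\in\sF}\cR_n[\hat f,f],\qquad
\cR_n^*[\sF]:=\inf_{\hat f}\cR_n[\hat f;\sF].
\]
Given a family of classes, we say that \emph{adaptation is free} if one estimator has maximal risk $O(\cR_n^*[\sF])$ on every member $\sF$ of the family.

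Suppose first that the characteristic function of $\epsilon$ has no zeros and decays like $|\omega|^{-\gamma}$. Under mild regularity conditions the minimax rate on the H\"older class $\sH_\alpha$ is then $n^{-\alpha/(2\alpha+2\gamma+1)}$; see Carroll and Hall \cite{CH} and Fan \cite{Fan}. Zeros can change this. Hall and Meister \cite{HM} and Meister \cite{Me} found slower $\mathbb L_2$--rates when the zeros are periodic. Belomestny and Goldenshluger \cite{BG} showed that the usual rate survives if $f$ has sufficiently many moments.

The closest work to ours is that of Goldenshluger and Kim \cite{GK}. They take $\epsilon$ to be the sum of $m$ uniform variables, and indicate the changes needed for ${\rm Bin}(m,1/2)$. Their class $\sW_{\alpha,q}$ consists of the $\alpha$--H\"older densities bounded by a multiple of $|x|^{-q}$. For $q>1$ they find the minimax rate, up to a logarithm at $q=2m-1$. For $\sH_\alpha$ itself they prove the lower bound $n^{-\alpha/(2m\alpha+2m+1)}$, which they match only under the extra condition $f(x)\le B/|x|$. Finally, for $q\ge1$ they construct an estimator that adapts to $(\alpha,q)$ at the cost of replacing $n$ by $n/\log n$. For the necessity of this cost they refer to Lepski \cite{Le}; no adaptive lower bound is proved in their model.

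Lepski's phenomenon is indeed widespread. Brown and Low \cite{BL} derived it from a constrained risk inequality. Efromovich and Low \cite{EL} showed that in Gaussian white noise it occurs for nested symmetric classes with distinct polynomial rates. For pointwise adaptation in deconvolution without zeros, see Butucea and Comte \cite{BC}. Exceptions are known when the rates are slower than polynomial, and under shape constraints such as monotonicity \cite{KL}. Cai and Low \cite{CL} explain the exceptions in white noise through a between--class modulus of continuity.

This paper shows that periodic zeros produce an exception on the ordinary H\"older scale, with polynomial rates and no shape constraint, and it locates the boundary of that exception. Our errors are sums of a bounded integer--valued variable and $\gamma\ge0$ uniform variables, with zeros of largest multiplicity $m\ge1$. Both examples of \cite{GK} are of this form. When $m=\gamma=1$, as for a single uniform error, the logarithm is necessary for every $q$. For all the other errors we prove the following.
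\begin{itemize}
\item If $q>\alpha/(\alpha+1)$, adaptation to the smoothness forces the replacement of $n$ by $n/\log n$. This covers the whole range $q\ge1$ considered in \cite{GK}.
\item If $q\le\alpha/(\alpha+1)$, and in particular on $\sH_\alpha$, adaptation is free. One explicit estimator attains the minimax rate in this region and the rate with $n/\log n$ in the other. It needs only an upper bound on $\alpha$.
\item If the H\"older condition is imposed only near the origin, the minimax rate is the same as on $\sH_\alpha$, but adaptation is no longer free.
\end{itemize}
These statements require the minimax rate for every $q\ge0$, which we derive first. For the sum of $m$ uniform errors the rate on $\sH_\alpha$ is $n^{-\alpha/(2m\alpha+4m-1)}$. Hence the extra condition in \cite{GK} can be dropped only when $m=1$.

The threshold has a simple explanation. A perturbation of $f$ at the origin is hard to detect if it is repeated, with slowly varying amplitude, along many lattice points. Since densities are non--negative, the copies must rest on a comb of bumps that carries probability mass. For $q>\alpha/(\alpha+1)$ the teeth of the comb can be much wider than the perturbation. The comb then belongs to a smoother class, and Lepski's argument applies. For $q\le\alpha/(\alpha+1)$ the unit mass forces the teeth to be as narrow as $\alpha$--smoothness permits. The least favorable densities are then rough in their tails, and the data reveal this.

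Section~\ref{sec:construction} describes the errors and the linear statistics that we use. Section~\ref{sec:minimax} gives the minimax rates. The main results, on adaptation, are in Section~\ref{sec:adaptive}, and Section~\ref{sec:conclusion} comments on their scope. The Appendix contains the proofs.

\section{Estimator Construction}\label{sec:construction}

\subsection{Measurement Error Distributions}
The following assumption is in force throughout.

\begin{assume}[\textbf{E}]
The error is $\epsilon=Z+U_1+\cdots+U_\gamma$, where $\gamma\ge0$, the summands are independent, each $U_i$ is uniform on $[0,1]$, and $Z$ takes finitely many non--negative integer values. The polynomial
\[
G(z):=(z-1)^\gamma\,\rE z^Z=\sum_{i=0}^d g_iz^i,\qquad d:=\deg G,
\]
has at least one root on the unit circle. The largest multiplicity of such a root is denoted by $m$.
\end{assume}

Note that $0\le\epsilon\le d$ and $m\ge\max\{\gamma,1\}$. Since $\rE e^{i\omega\epsilon}=(i\omega)^{-\gamma}G(e^{i\omega})$, the number $m$ is the largest multiplicity of a real zero of the characteristic function. The two examples of \cite{GK} are:
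\begin{itemize}
\item[(a)] the sum of $m$ uniform variables, with $\gamma=m$ and $G(z)=(z-1)^m$;
\item[(b)] the ${\rm Bin}(m,1/2)$ distribution, with $\gamma=0$ and $G(z)=2^{-m}(1+z)^m$.
\end{itemize}
Shifting the error or changing the unit of length affects only constants. Thus the discrete uniform laws, and all sums of uniform variables on intervals of commensurable lengths, are covered too. We call the error \emph{exceptional} if $m=\gamma=1$. A non--exceptional error has either $\gamma=0$, or $\gamma\ge1$ and $m\ge2$.

\subsection{Idea of Construction}
Let $\psi$ be a smooth compactly supported function. Applying the identity $\rE\psi'(x+U_1)=\psi(x+1)-\psi(x)$ repeatedly gives
\begin{equation}\label{eq:identity}
\rE\psi^{(\gamma)}(x+\epsilon)=\sum_{i=0}^dg_i\psi(x+i),\qquad
\rE\psi^{(\gamma)}(x-\epsilon)=(-1)^\gamma\sum_{i=0}^dg_i\psi(x-i).
\end{equation}
For a finitely supported real sequence $a=(a_j)_{j\in\bZ}$ put
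\[
L[\psi,a](y):=\sum_ja_j\psi^{(\gamma)}(y+j),\qquad
T[\psi,a]:=\frac1n\sum_{i=1}^nL[\psi,a](Y_i).
\]
With $*$ denoting convolution of sequences, (\ref{eq:identity}) yields
\begin{equation}\label{eq:mean}
\rE_fT[\psi,a]=\sum_j(g*a)_j\,\rE_f\psi(X+j).
\end{equation}
To estimate $\rE_f\psi(X)$ one therefore needs an approximate convolution inverse of $g$. Kernels of this type were used for the uniform error by Groeneboom and Jongbloed \cite{GJ}, and in greater generality in \cite{BG,GK}. In \cite{BG,GK} the inverse sequence is cut off sharply, so the residual is concentrated on a few lattice points. We cut it off smoothly. This spreads the residual over about $N$ points, and the bias can then be controlled without any tail condition.

Fix an even function $w\in C^\infty(\bR)$ that is non--increasing on $[0,\infty)$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. Let $\sum_{j\in\bZ}a_j^\infty z^j$ be the Laurent series of $1/G(z)$ in a root--free annulus $\{r_0<|z|<1\}$. For real $N\ge1$ define
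\[
a_j^N:=a_j^\infty\,w\Big(\frac j{(d+1)N}\Big),\qquad
J_N:=\{j\in\bZ:N\le|j|\le DN\},\qquad D:=3(d+1).
\]
The set $J_N$ has at most $2DN$ elements.

\begin{lemma}\label{lem:inverse}
There is a constant $R$, depending only on $G$ and $w$, such that for all $N\ge1$
\[
|a_j^N|\le R(1+|j|)^{m-1}\one\{|j|\le DN\},\qquad
g*a^N=\one_{\{0\}}+e^N,\qquad |e_j^N|\le\frac RN\,\one\{j\in J_N\}.
\]
\end{lemma}

\subsection{Linear Estimators and Truncation Bias}
Fix a positive integer $\bar\alpha$ and a kernel $K\in C^\infty(\bR)$, supported on $[-1/2,1/2]$, with
\[
\int K(x)\,\rd x=1,\qquad\int x^jK(x)\,\rd x=0,\quad j=1,\ldots,\bar\alpha.
\]
Write $K_h:=h^{-1}K(\cdot/h)$. Our linear estimator of $f(0)$ is $T[K_h,a^N]$, where $0<h\le1/4$.

For any $\psi$ supported on $[-h,h]$, formula (\ref{eq:mean}) and Lemma~\ref{lem:inverse} give
\begin{equation}\label{eq:bias}
\big|\rE_fT[\psi,a^N]-\rE_f\psi(X)\big|\le\frac{R\|\psi\|_\infty}N\,\mu(h,N),\qquad
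\mu(h,N):=\sum_{j\in J_N}\rP_f\{|X+j|\le h\}\le1.
\end{equation}
We call $\mu(h,N)$ the \emph{comb mass}. The truncation bias of $T[K_h,a^N]$ is thus $O(1/(hN))$ for every density. It can have this order only if a fixed fraction of the mass of $f$ lies within distance $h$ of $J_N$.

\section{Minimax Results}\label{sec:minimax}

\subsection{Functional Classes}
We use the classes of \cite{GK}. For $\alpha>0$ let $\alpha_-$ be the largest integer strictly below $\alpha$, and put
\[
[f]_\alpha:=\sup_{x\ne y}\frac{|f^{(\alpha_-)}(x)-f^{(\alpha_-)}(y)|}{|x-y|^{\alpha-\alpha_-}}.
\]
For $A>0$, the class $\sH_\alpha(A)$ consists of the $\alpha_-$ times differentiable probability densities on $\bR$ with $[f]_\alpha\le A$. For $q,B>0$ let
\[
\sW_{\alpha,q}(A,B):=\big\{f\in\sH_\alpha(A):f(x)\le B|x|^{-q}\ \text{for all }x\ne0\big\},
\]
and set $\sW_{\alpha,0}(A,B):=\sH_\alpha(A)$. These classes can be empty for small $B$. In the lower bounds we therefore assume that $B$ is \emph{large enough}, meaning that it exceeds a constant determined by $A$, $q$ and the smoothness indices involved. For $q=0$ this is no restriction.

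\subsection{Rates of Convergence}
Define
\begin{equation}\label{eq:qs}
\bar q:=\max\Big\{q,\frac\alpha{\alpha+1}\Big\},\qquad
s:=\begin{cases}\bar q,&\gamma=0,\\ \max\{\bar q,1\},&\gamma\ge1.\end{cases}
\end{equation}
By Lemma~\ref{lem:tails} in the Appendix, the local maxima of $f$ decay on average at least like $|x|^{-\bar q}$, and those of the density of $Y$ at least like $|x|^{-s}$.

For a non--exceptional error we speak of the \emph{heavy}, \emph{boundary} and \emph{light} zones when $q<2m-1$, $q=2m-1$ and $q>2m-1$ respectively. These conditions are equivalent to the same conditions on $s$. For an exceptional error every $q\ge0$ is assigned to the light zone. Define $\nu=\nu(\alpha,q)$ and $\varphi=\varphi_{\alpha,q}$ by
\begin{equation}\label{eq:rate}
\frac1\nu:=2+\frac{2\gamma+1}\alpha+\frac{(2m-1-s)_+}{\bar q},\qquad
\varphi(t):=\begin{cases}(t^{-1}\log t)^\nu&\text{in the boundary zone},\\ t^{-\nu}&\text{otherwise}.\end{cases}
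\end{equation}
The exponent $\nu(\alpha,q)$ is strictly increasing in $\alpha$.

\begin{theorem}\label{th:minimax}
Let Assumption (E) hold, let $\alpha,A>0$ and $q\ge0$, and let $B$ be large enough. Then
\[
\cR_n^*[\sW_{\alpha,q}(A,B)]\asymp\varphi_{\alpha,q}(n),\qquad n\to\infty.
\]
\end{theorem}

Put $\beta:=(2\gamma-1)_+$, and note that $\beta<2m$. Substituting $\bar q=\alpha/(\alpha+1)$ in (\ref{eq:rate}) gives the rate without a tail condition.

\begin{corollary}\label{cor:holder}
Under Assumption (E), for all $\alpha,A>0$,
\[
\cR_n^*[\sH_\alpha(A)]\asymp n^{-\nu_0(\alpha)},\qquad \nu_0(\alpha):=\frac\alpha{2m(\alpha+1)+\beta}.
\]
Moreover, $\nu(\alpha,q)=\nu_0(\alpha)$ for all $q\le\alpha/(\alpha+1)$.
\end{corollary}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] In example (a) with $q\ge1$, $\varphi(n)$ is the upper bound of \cite[Theorem 1]{GK}. The lower bound for $q>1$, $q\ne2m-1$ is \cite[Theorem 2]{GK}. Theorem~\ref{th:minimax} shows that for $m\ge2$ the logarithm at $q=2m-1$ is necessary. The one place in this range where the upper bound of \cite{GK} differs from $\varphi(n)$ is $m=q=1$, where its logarithm can be removed. For $q<1$ that bound can be improved by a power of $n$.
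\item[(b)] In example (a), $\nu_0(\alpha)=\alpha/(2m\alpha+4m-1)$. For $m\ge2$ this is smaller than the exponent in \cite[Corollary 1]{GK}, so the upper bound there does not extend to $\sH_\alpha(A)$. For $m=1$ it is the usual exponent, obtained in \cite{BG} under a weak decay condition on $f$.
\end{itemize}
\end{remark}

\section{Adaptive Procedure}\label{sec:adaptive}

We split $f(0)$ into dyadic levels and estimate each level in two stages. The first stage is a variant of Lepski's method \cite{Le}, close to the confidence interval rule of Goldenshluger and Nemirovski \cite{GN}, and it loses the usual logarithm. The second stage removes the logarithm where this is possible. It moves the first estimate into an interval whose length has no logarithmic factor.

\subsection{Selection Rule}
Let $n\ge4$ and $h_k:=2^{-k-2}$. The level $k$ runs over $0,\ldots,k_n$, where $k_n$ is the largest $k$ with $h_k\ge1/n$. Define
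\[
\psi_0:=K_{h_0},\qquad\psi_k:=K_{h_k}-K_{h_{k-1}}\ \ (k\ge1),\qquad
\theta_k:=\rE_f\psi_k(X),\qquad\hat\theta_{k,N}:=T[\psi_k,a^N].
\]
The function $\psi_k$ is supported on $[-h_k,h_k]$. With $C_0:=2R\|K\|_\infty$, inequality (\ref{eq:bias}) gives
\begin{equation}\label{eq:bias-k}
|\rE_f\hat\theta_{k,N}-\theta_k|\le\frac{C_0\,\mu(h_k,N)}{h_kN}.
\end{equation}
For a closed interval $I$, let $\Pi_I(x)$ be the point of $I$ nearest to $x$.

\medskip
\emph{First stage.} Let $\cN:=\{1,2,4,\ldots\}\cap[1,n^2]$ and $\kappa:=5\log n$. Write $L_{k,N}:=L[\psi_k,a^N]$ and
\[
\hat v_{k,N}:=\frac1n\sum_{i=1}^nL_{k,N}^2(Y_i),\qquad
\hat\Lambda_{k,N}:=2\sqrt{\frac{\kappa\hat v_{k,N}}n}+\frac{4\kappa\|L_{k,N}\|_\infty}n.
\]
Starting from $0$, project successively onto the intervals
\[
I_{k,N}:=[\hat\theta_{k,N}-\hat\Lambda_{k,N},\ \hat\theta_{k,N}+\hat\Lambda_{k,N}],\qquad N\in\cN,
\]
in increasing order of $N$. Call the result $\tilde\theta_k$.

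\medskip
\emph{Second stage.} Put
\begin{equation}\label{eq:sigma}
\bar N(h):=(nh^\beta)^{1/(2m)},\qquad\sigma(h):=\frac1{h\bar N(h)},\qquad
N_k:=\bar N(h_k),\qquad\sigma_k:=\sigma(h_k).
\end{equation}
At the cut--off $N_k$, the truncation bias and the standard deviation of $\hat\theta_{k,N}$ are both $O(\sigma_k)$ for every density. The second stage acts on the levels in
\[
\cK:=\{k\le k_n:\ h_k\le n^{-\tau},\ \sigma_k\le1\},\qquad\tau:=\frac1{4m(\bar\alpha+2)}.
\]
For an exceptional error we set $\cK:=\emptyset$ instead. Note that $N_k\ge1/h_k>2^k$ for $k\in\cK$.

When $\gamma\ge1$ we shorten the cut--off as far as an estimate of the comb mass allows. For $k\in\cK$ and $0\le l\le k$ let $M_{k,l}:=2^{-l}N_k\ge1$. Put $\chi_k(x):=w(2x/h_k)$ and $\omega^M:=M^{-1}\one_{J_M}$, and define
\begin{equation}\label{eq:S-hat}
\hat S_{k,l}:=C_0N_k\,T\big[\chi_{k-l},\ \omega^{M_{k,l}}*a^{N_{k-l}}\big],\qquad1\le l\le k.
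\end{equation}
Let $\hat l_k$ be the largest $l\in\{1,\ldots,k\}$ with $\hat S_{k,l}\le1/2$, and let $\hat l_k:=0$ if there is none. When $\gamma=0$ we always take $\hat l_k:=0$. In both cases set
\[
\bar\theta_k:=\hat\theta_{k,N}\ \text{ with }N=2^{-\hat l_k}N_k,\qquad
I_k:=[\bar\theta_k-\sigma_k,\ \bar\theta_k+\sigma_k].
\]
The adaptive estimator is
\begin{equation}\label{eq:estimator}
\hat f_*:=\Pi_{[0,n]}\Big(\sum_{k\notin\cK}\tilde\theta_k+\sum_{k\in\cK}\Pi_{I_k}(\tilde\theta_k)\Big).
\end{equation}

\begin{remark}
The estimator depends on the error distribution and on $\bar\alpha$, but not on $\alpha$, $q$, $A$ or $B$. The statistic $\hat S_{k,l}$ estimates an upper bound on the bias at the cut--off $M_{k,l}$, in units of $\sigma_k$. It uses the non--negativity of $f$: the mass of a narrow comb is at most the mass of a wider one, and the latter is easier to estimate.
\end{remark}

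\subsection{Rates of Convergence}

\begin{theorem}\label{th:adaptive}
Let Assumption (E) hold, and let $\hat f_*$ be given by (\ref{eq:estimator}). For all $0<\alpha\le\bar\alpha$, $q\ge0$ and $A,B>0$,
\begin{equation}\label{eq:with-log}
\limsup_{n\to\infty}\frac{\cR_n[\hat f_*;\sW_{\alpha,q}(A,B)]}{\varphi_{\alpha,q}(n/\log n)}<\infty.
\end{equation}
If in addition the error is not exceptional and $q\le\alpha/(\alpha+1)$, then
\begin{equation}\label{eq:no-log}
\limsup_{n\to\infty}\frac{\cR_n[\hat f_*;\sW_{\alpha,q}(A,B)]}{\varphi_{\alpha,q}(n)}<\infty.
\end{equation}
\end{theorem}

Together with Corollary~\ref{cor:holder}, the case $q=0$ gives free adaptation on the H\"older scale.

\begin{corollary}\label{cor:free}
Let Assumption (E) hold with a non--exceptional error. Then for all $0<\alpha\le\bar\alpha$ and $A>0$,
\[
\cR_n[\hat f_*;\sH_\alpha(A)]\asymp\cR_n^*[\sH_\alpha(A)]\asymp n^{-\nu_0(\alpha)}.
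\]
\end{corollary}

For example, if $\epsilon$ is a fair coin toss, then $\hat f_*$ attains the minimax rate $n^{-\alpha/(2\alpha+2)}$ for all $\alpha\le\bar\alpha$ simultaneously.

\subsection{Lower Bounds on the Price of Adaptation}
The next theorem shows that neither condition for (\ref{eq:no-log}) can be relaxed.

\begin{theorem}\label{th:price}
Let Assumption (E) hold, and let $0<\alpha<\alpha'$ and $q\ge0$. Suppose that the error is exceptional or that $q\ge\alpha'/(\alpha'+1)$. Let $A,\xi>0$, and let $B$ be large enough. Then there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and every estimator $\hat f$,
\[
\cR_n[\hat f;\sW_{\alpha',q}(A,B)]\le n^{-\nu(\alpha,q)-\xi}
\quad\Longrightarrow\quad
\cR_n[\hat f;\sW_{\alpha,q}(A,B)]\ge c\,\varphi_{\alpha,q}\Big(\frac n{\log n}\Big).
\]
\end{theorem}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] If $q>\alpha/(\alpha+1)$, the condition on $q$ holds for all $\alpha'>\alpha$ close to $\alpha$. Since $\nu(\alpha',q)>\nu(\alpha,q)$, an estimator that is within logarithmic factors of the minimax risk on $\sW_{\alpha',q}(A,B)$ satisfies the premise for some $\xi>0$. It cannot then improve on the order in (\ref{eq:with-log}). In this sense the logarithm is necessary exactly when the error is exceptional or $q>\alpha/(\alpha+1)$.
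\item[(b)] For $q\ge1$ every $\alpha'>\alpha$ is allowed. This justifies the replacement of $n$ by $n/\log n$ in \cite[Corollary 2]{GK}. In the boundary zone the optimal adaptive rate is $(n^{-1}\log^2n)^\nu$.
\end{itemize}
\end{remark}

Corollary~\ref{cor:free} depends on the smoothness of $f$ far from the origin, although the minimax rate does not. Let $\sH_\alpha^{\rm loc}(A)$ be the class of probability densities on $\bR$ whose restriction to $[-1/4,1/4]$ satisfies the H\"older condition of order $\alpha$ with constant $A$.

\begin{theorem}\label{th:local}
Let Assumption (E) hold with a non--exceptional error, and let $0<\alpha<\alpha'$ and $A,\xi>0$. Then $\cR_n^*[\sH_\alpha^{\rm loc}(A)]\asymp n^{-\nu_0(\alpha)}$. Moreover, there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and every estimator $\hat f$,
\[
\cR_n[\hat f;\sH_{\alpha'}^{\rm loc}(A)]\le n^{-\nu_0(\alpha)-\xi}
\quad\Longrightarrow\quad
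\cR_n[\hat f;\sH_\alpha^{\rm loc}(A)]\ge c\Big(\frac{\log n}n\Big)^{\nu_0(\alpha)}.
\]
\end{theorem}

\section{Concluding Remarks}\label{sec:conclusion}

Under Assumption (E), the exponent $\nu_0(\alpha)$ equals the classical exponent $\alpha/(2\alpha+2\gamma+1)$ for exceptional errors and is smaller for all others. Corollary~\ref{cor:free} and Theorem~\ref{th:price} therefore give a dichotomy for this family of errors: adaptation on the scale $\{\sH_\alpha(A):0<\alpha\le\bar\alpha\}$ is free exactly when the zeros slow down the minimax rate.

Our results concern orders in $n$. We have not tracked the dependence of the constants on $A$ and $B$, and we do not claim that they are uniform in $(\alpha,q)$. The proofs use the periodicity of the zeros throughout. They do not cover, for example, sums of uniform errors on intervals of incommensurable lengths, and we do not know when adaptation is free for such errors.

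\appendix
\section{Proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the error distribution, on the fixed auxiliary functions and on the class parameters, but not on $n$, $f$, the level or the tuning parameters. The sample size is assumed large, and $\|\cdot\|_p$ is the norm in $\mathbb L_p(\rP_f)$. Lemmas~\ref{lem:tails} and~\ref{lem:linear} are stated and proved in Section~\ref{sec:aux}.

For $N\ge1$ put
\[
V(N):=\begin{cases}N^{2m-1-s}&\text{in the heavy zone},\\ \log(eN)&\text{in the boundary zone},\\ 1&\text{in the light zone}.\end{cases}
\]
The function $V$ is non--decreasing, $V(N)\ge N^{2m-1-s}$, and $V(xN)\le x^{2m-1}V(N)$ for $x\ge1$. With a large parameter $t$ we associate
\begin{equation}\label{eq:balance}
\delta:=\varphi(t),\qquad h_*:=\delta^{1/\alpha},\qquad N_*:=\delta^{-1/\bar q},
\qquad\text{so that}\qquad\frac{V(N_*)}{t\,h_*^{2\gamma+1}}\asymp\delta^2
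\end{equation}
by (\ref{eq:rate}). We also use the standard consequence of Taylor's formula
\begin{equation}\label{eq:taylor}
|\rE_fK_h(X-x)-f(x)|\le Ch^\alpha,\qquad f\in\sH_\alpha(A),\quad\alpha\le\bar\alpha,\quad x\in\bR,\quad h>0.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:inverse}}
\begin{proof}
Let $\zeta$ be a root of $G$ with $|\zeta|=1$ and multiplicity $m_\zeta$. Then $\sum_ig_i\zeta^ii^l=0$ for $0\le l<m_\zeta$. Expanding a smooth function $u$ about the point $j$, we obtain
\begin{equation}\label{eq:difference}
\Big|\sum_{i=0}^dg_i\,\zeta^{-(j-i)}u(j-i)\Big|\le C\max_{[j-d,j]}|u^{(m_\zeta)}|.
\end{equation}
The partial fraction decomposition of $1/G$ shows that, for some $\varrho\in(0,1)$,
\[
a_j^\infty=\one\{j\ge0\}\sum_{\zeta}Q_\zeta(j)\zeta^{-j}+O(\varrho^{|j|}).
\]
Here the sum is over the roots on the unit circle, and $Q_\zeta$ is a polynomial of degree less than $m_\zeta$. This proves the bound on $a_j^N$.

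If $|j|\le N$, then $a^N_{j-i}=a^\infty_{j-i}$ for $0\le i\le d$. Since $g*a^\infty=\one_{\{0\}}$, we get $e_j^N=0$. If $|j|>DN$, then all these $a^N_{j-i}$ vanish, and again $e_j^N=0$.

Now let $j\in J_N$. We may assume $N>d$, since otherwise the bound on $e_j^N$ follows from that on $a_j^N$. The remainder $O(\varrho^{|j|})$ contributes $O(\varrho^N)$ to $e_j^N$, and for $j<0$ nothing else contributes. For $j>0$ all the indices $j-i$ are positive, and we apply (\ref{eq:difference}) to $u(x)=Q_\zeta(x)w(x/((d+1)N))$. Since $\deg Q_\zeta<m_\zeta$, Leibniz's formula gives $\|u^{(m_\zeta)}\|_\infty\le C/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:minimax}}\label{sec:proof-minimax}
\begin{proof}
(i). \emph{Upper bound.} Take $\bar\alpha\ge\alpha$, and take $t=n$ in (\ref{eq:balance}). By (\ref{eq:taylor}) and Lemma~\ref{lem:linear}(a), the estimator $T[K_{h_*},a^{N_*}]$ has bias at most $C(h_*^\alpha+N_*^{-\bar q})\le C\delta$. Its variance is at most $CV(N_*)/(nh_*^{2\gamma+1})\le C\delta^2$.

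\medskip
(ii). \emph{Reduction to two densities.} We prove a statement that also serves for Theorem~\ref{th:price}. Let $\alpha'\ge\alpha$, and suppose that
\begin{equation}\label{eq:alpha-prime}
\text{the error is exceptional}\qquad\text{or}\qquad\frac{\alpha'}{\alpha'+1}\le\bar q,
\end{equation}
where $\bar q$ is computed from $(\alpha,q)$. The choice $\alpha'=\alpha$ always qualifies. We claim that for all large $t$ there are densities
\[
f_0\in\sW_{\alpha,q}(A,B)\cap\sW_{\alpha',q}(A,B),\qquad f_1\in\sW_{\alpha,q}(A,B),\qquad f_1\le2f_0,
\]
such that, with $f_{Y,0}$ and $f_{Y,1}$ the corresponding densities of $Y$,
\begin{equation}\label{eq:pair}
f_1(0)-f_0(0)\ge c\varphi(t),\qquad\int\frac{(f_{Y,1}-f_{Y,0})^2}{f_{Y,0}}\le\frac{C_1}t.
\end{equation}

Grant the claim. The likelihood ratio of the sample has second moment at most $e^{C_1n/t}$ under $f_0$. By the Cauchy--Schwarz inequality, $\rE_{f_1}|\hat f-f_0(0)|\le e^{C_1n/(2t)}\cR_n[\hat f,f_0]$ for any estimator $\hat f$. As in \cite{BL}, this implies
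\begin{equation}\label{eq:constrained}
\cR_n[\hat f,f_1]\ge c\varphi(t)-e^{C_1n/(2t)}\,\cR_n[\hat f,f_0].
\end{equation}
The choice $\alpha'=\alpha$, $t=n$ gives the lower bound of the theorem.

\medskip
(iii). \emph{Construction.} As in \cite{HM,Me,BG,GK}, the spectrum of the perturbation will be concentrated near the zeros of the characteristic function. Its base will be a comb of many low bumps. Densities of this kind are familiar from density estimation on the line under global losses \cite{JL,GL}.

Let $\delta$ and $N:=N_*$ be as in (\ref{eq:balance}), and put $h:=\frac14(\delta/4)^{1/\alpha}\asymp h_*$. Define a base $\Phi\ge0$ and an envelope $u$ as follows.
\begin{itemize}
\item In the heavy zone,
\[
\Phi(x):=\delta\sum_{|j|\le4N}w\Big(\frac{x-j}b\Big),\qquad b:=\tfrac14N^{-(1-\bar q)_+},\qquad u(x):=w(x/N).
\]
By (\ref{eq:alpha-prime}), $(1-\bar q)_+/\bar q\le1/\alpha'$. Hence $b\ge\frac14\delta^{1/\alpha'}\ge h$. Also $\delta Nb\le1/4$.
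\item In the boundary zone we have $s=\bar q=q=2m-1$. Put
\[
u(x):=\frac1{i_*}\sum_{i=1}^{i_*}w(x/2^i),\qquad i_*:=\lfloor\log_2N\rfloor.
\]
If $m\ge2$, let $\Phi(x):=(1+x^2)^{-q/2}$. If $m=1$, so that $\gamma=0$ and $q=1$, let
\[
\Phi(x):=\sum_{j\in\bZ}\frac1{1+|j|}\,w\Big(\frac{x-j}{b_j}\Big),\qquad b_j:=\tfrac14(1+|j|)^{-1/\alpha'}.
\]
In this case $N=1/\delta$, so $b_j\ge h$ for $|j|\le3N$.
\item In the light zone, $\Phi(x):=w(x/(d+1))$ and $u(x):=w(2x)$.
\end{itemize}
In every case $0\le u\le1$, $u(0)=1$, and $u$ vanishes outside $[-2N,2N]$.

Consider a sum of translates and dilates of a fixed smooth bump, with non--overlapping supports, heights $y_j$ and widths $b_j$. Its H\"older seminorm of order $r$ is at most $C\sup_j|y_j|b_j^{-r}$. Using this fact and the inequalities noted above, we get, uniformly in $t$,
\begin{equation}\label{eq:Phi}
[\Phi]_\alpha+[\Phi]_{\alpha'}+\int\Phi+\sup_x|x|^q\Phi(x)\le C.
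\end{equation}

Fix $\eta\in C^\infty(\bR)$ supported on $[-1,1]$ with $\int\eta=0$ and $\eta^{(\gamma)}(0)=1$. Fix also a root $\zeta$ of $G$ with $|\zeta|=1$ and multiplicity $m$. Put
\[
\Psi(x):=\delta\sum_j\lambda_j\,\eta^{(\gamma)}\Big(\frac{x-j}h\Big),\qquad\lambda_j:=u(j)\operatorname{Re}\zeta^{-j}.
\]
Then $\Psi(0)=\delta$, $\int\Psi=0$ and $[\Psi]_\alpha\le C$. Whenever $\lambda_j\ne0$, we have $\Phi\ge c\delta$ on $[j-h,j+h]$. Hence $|\Psi|\le C\Phi$.

Let $f_\circ$ be a smooth compactly supported density, dilated so that $[f_\circ]_\alpha$ and $[f_\circ]_{\alpha'}$ are at most $A/2$. For $q>0$, ``$B$ large enough'' means $B\ge2\sup_x|x|^qf_\circ(x)$. Define
\[
f_0:=\Big(1-c_1\int\Phi\Big)f_\circ+c_1\Phi,\qquad f_1:=f_0+c_2\Psi.
\]
Choose first $c_1$ and then $c_2$ small, independently of $t$, so that in particular $c_2|\Psi|\le c_1\Phi$. By (\ref{eq:Phi}), $f_0$ and $f_1$ are densities in the required classes and $f_1\le2f_0$. Moreover, $f_1(0)-f_0(0)=c_2\delta$.

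\medskip
(iv). \emph{The $\chi^2$--divergence.} The second identity in (\ref{eq:identity}) gives
\[
f_{Y,1}(y)-f_{Y,0}(y)=c_2\,\rE\Psi(y-\epsilon)=c_2(-h)^\gamma\delta\sum_j(g*\lambda)_j\,\eta\Big(\frac{y-j}h\Big).
\]
Only indices with $|j|\le2N+d$ contribute. Put $\Phi_j:=\inf_{|y-j|\le h}\rE\Phi(y-\epsilon)$. Since $f_0\ge c_1\Phi$,
\[
\int\frac{(f_{Y,1}-f_{Y,0})^2}{f_{Y,0}}\le C\delta^2h^{2\gamma+1}\Sigma,\qquad
\Sigma:=\sum_{j:\,(g*\lambda)_j\ne0}\frac{(g*\lambda)_j^2}{\Phi_j}.
\]
By (\ref{eq:balance}) it suffices to show that $\Sigma\le C/V(N)$. As $g$ is real, (\ref{eq:difference}) gives
\[
|(g*\lambda)_j|\le C\max_{[j-d,j]}|u^{(m)}|.
\]

In the heavy zone, $\Phi$ agrees with a $1$--periodic function on $[-3N,3N]$. If $\gamma=0$, then $\epsilon$ is an integer, and $\Phi_j=\delta=N^{-s}$ for $|j|\le2N+d$. If $\gamma\ge1$, then averaging over $U_1$ replaces the periodic function by its mean. For the same $j$ this gives $\Phi_j=\delta b\int w\ge cN^{-\max\{\bar q,1\}}=cN^{-s}$. Since $|u^{(m)}|\le CN^{-m}$, we obtain $\Sigma\le CN^{1-2m+s}=C/V(N)$.

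In the boundary zone, $\Phi_j\ge c(1+|j|)^{-(2m-1)}$ for $|j|\le2N+d$. The derivative $w^{(m)}(x/2^i)$ vanishes unless $2^i<|x|<2^{i+1}$, so $|u^{(m)}(x)|\le Ci_*^{-1}(1+|x|)^{-m}$. Therefore
\[
\Sigma\le Ci_*^{-2}\sum_{|j|\le3N}(1+|j|)^{-1}\le C/V(N).
\]

In the light zone, $\lambda=\one_{\{0\}}$, so $g*\lambda=g$. Also $\Phi_j=1$ for $0\le j\le d$. Hence $\Sigma\le C$. This proves (\ref{eq:pair}).
\end{proof}

\subsection{Proof of Theorem~\ref{th:adaptive}}
\begin{proof}
Fix $f\in\sW_{\alpha,q}(A,B)$. Let $\delta$, $h_*$ and $N_*$ be given by (\ref{eq:balance}) with $t=n/\log n$. For a closed interval $I$ of length $|I|$ and real numbers $x$ and $\theta$,
\begin{equation}\label{eq:projection}
|\Pi_I(x)-\theta|\le\max\{|x-\theta|,\dist(\theta,I)\},\qquad
|\Pi_I(x)-\theta|\le|I|+\dist(\theta,I).
\end{equation}
The first inequality holds because $\Pi_I(x)$ lies between $x$ and $\Pi_I(\theta)$.

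\medskip
(I). \emph{The first stage.} We show that there is an event $\Omega$, with $\rP_f(\Omega^c)\le Cn^{-5}\log^2n$, on which the errors $E_k:=|\tilde\theta_k-\theta_k|$ satisfy
\begin{equation}\label{eq:first}
E_k\le Ch_k^\alpha\quad\text{for all }k,\qquad
E_k\le C\delta\,(h_*/h_k)^\varsigma\quad\text{if }h_k\ge h_*.
\end{equation}
Here $\varsigma:=\min\{\bar q/(2m),1/(4m)\}$.

Fix $k$ and $N\in\cN$, and write $L=L_{k,N}$, $v=\rE_fL^2(Y)$ and $\hat v=\hat v_{k,N}$. Apply Bernstein's inequality (\ref{eq:bernstein}) to $L$ and to $L^2$. With probability at least $1-4e^{-\kappa}$,
\[
|\hat\theta_{k,N}-\rE_f\hat\theta_{k,N}|\le\sqrt{\frac{2\kappa v}n}+\frac{\kappa\|L\|_\infty}n,\qquad
|\hat v-v|\le\|L\|_\infty\sqrt{\frac{2\kappa v}n}+\frac{\kappa\|L\|_\infty^2}n\le\frac v2+\frac{2\kappa\|L\|_\infty^2}n.
\]
Let $\Omega$ be the event that these bounds hold for all the $O(\log^2n)$ pairs $(k,N)$. On $\Omega$ we have $v\le2\hat v+4\kappa\|L\|_\infty^2/n$, and hence $\rE_f\hat\theta_{k,N}\in I_{k,N}$. We also have $\hat v\le2v+2\kappa\|L\|_\infty^2/n$, so Lemma~\ref{lem:linear}(a) gives
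\begin{equation}\label{eq:Lambda}
\hat\Lambda_{k,N}\le C\sqrt{\frac{V(N)}{t\,h_k^{2\gamma+1}}}+\frac{CN^{m-1}}{t\,h_k^{\gamma+1}}.
\end{equation}

By (\ref{eq:taylor}), $|\rE_f\psi_k(X+j)|\le Ch_k^\alpha$ for all $j$ and all $k\ge1$. For $k=0$ this bound is trivial. Since $\sum_j|e_j^N|\le2DR$, formula (\ref{eq:mean}) shows that the bias of $\hat\theta_{k,N}$ is at most $Ch_k^\alpha$. By Lemma~\ref{lem:linear}(a) it is also at most $CN^{-\bar q}$. Thus on $\Omega$
\[
|\theta_k|\le Ch_k^\alpha,\qquad\dist(\theta_k,I_{k,N})\le C\min\{h_k^\alpha,N^{-\bar q}\}.
\]
Applying the first inequality in (\ref{eq:projection}) at every projection gives $E_k\le Ch_k^\alpha$. Applying the second at the step $N$, and the first at all later steps, gives
\begin{equation}\label{eq:oracle}
E_k\le CN^{-\bar q}+2\hat\Lambda_{k,N},\qquad N\in\cN.
\end{equation}

Suppose that $x:=h_k/h_*\ge1$. Since $\delta\ge n^{-\alpha/(2\alpha+1)}$ and $\bar q\ge\alpha/(\alpha+1)$, we have $x\le n$ and $1\le N_*\le n$. Hence some $N\in\cN$ satisfies $N\le N_*x^{1/(2m)}<2N$. For this $N$ we have $N^{-\bar q}\le C\delta x^{-\bar q/(2m)}$ and $V(N)\le x^{1-1/(2m)}V(N_*)$. By (\ref{eq:balance}), the first term in (\ref{eq:Lambda}) is at most $C\delta x^{-1/(4m)}$. The second is at most
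\[
Cx^{-1/2}\frac{N_*^{m-1}}{t\,h_*^{\gamma+1}}
\le Cx^{-1/2}\frac{\delta^2N_*^{m-1}}{V(N_*)}
\le Cx^{-1/2}\delta N_*^{s-\bar q-m}\le Cx^{-1/2}\delta,
\]
because $s\le\bar q+1$. Now (\ref{eq:oracle}) gives (\ref{eq:first}).

\medskip
(II). \emph{Coverage of the intervals $I_k$.} In this step and the next we may assume that the error is not exceptional, since otherwise $\cK$ is empty. For $k\in\cK$ put
\[
\Delta_k:=\frac{\dist(\theta_k,I_k)}{\sigma_k},\qquad q_1:=\min\{\bar q,1\},\qquad\rho_k:=h_kN_k^{1-q_1}.
\]
Note that $\rho_k\ge h_k\ge1/n$. We show that for every $r\ge1$
\begin{equation}\label{eq:coverage}
\|\Delta_k\|_2\le C_r\min\{1,\rho_k\}^r.
\end{equation}
Write $W_0:=|\hat\theta_{k,N_k}-\theta_k|/\sigma_k$.

\smallskip
\emph{Case $\gamma=0$.} Here $N_k^m=\sqrt n$, so $\|L_{k,N_k}\|_\infty\le CN_k^{m-1}/h_k=C\sqrt n\,\sigma_k$. In the notation of Lemma~\ref{lem:tails},
\[
\pi:=\rP_f\{L_{k,N_k}(Y)\ne0\}\le\min\Big\{1,\ 2h_k\sum_{|j|\le DN_k}H_j\Big\}.
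\]
By (\ref{eq:blocks}), the last sum is at most $CN_k^{1-\bar q}$ if $\bar q<1$, and at most $C\log n$ if $\bar q\ge1$. In the second case $\rho_k=h_k\le n^{-\tau}$, so $h_k\log n\le C\rho_k^{1/2}$. In both cases $\pi\le C\min\{1,\rho_k\}^{1/2}$. Also $\mu(h_k,N_k)\le C\min\{1,\rho_k\}$ by (\ref{eq:comb}). Hence (\ref{eq:bias-k}) and (\ref{eq:moments}) give, for every $p\ge1$,
\[
\|W_0\|_p\le C_p\big(\mu(h_k,N_k)+\sqrt\pi+n^{-1/2}\big)\le C_p\min\{1,\rho_k\}^{1/4}.
\]
Since $\Delta_k=(W_0-1)_+\le W_0^{4r}$, the choice $p=8r$ proves (\ref{eq:coverage}).

\smallskip
\emph{Case $\gamma\ge1$, $m\ge2$.} For $1\le l\le k$ write $M=M_{k,l}$, and put
\[
S_l:=\frac{C_0N_k}M\sum_{j\in J_M}\rE_f\chi_{k-l}(X+j).
\]
The function $\chi_{k-l}$ lies between the indicators of $[-h_k,h_k]$ and $[-h_{k-l},h_{k-l}]$. The lower comparison and (\ref{eq:bias-k}) give the first of the following bounds. The upper comparison and (\ref{eq:comb}) give the second:
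\begin{equation}\label{eq:S}
|\rE_f\hat\theta_{k,M}-\theta_k|\le\sigma_kS_l,\qquad
S_l\le CN_kh_{k-l}M^{-q_1}\le C_24^l\rho_k.
\end{equation}

The sequence $\omega^M$ has $\ell_1$--norm at most $2D$. By Lemma~\ref{lem:inverse},
\[
\|\omega^M*e^{N_{k-l}}\|_\infty\le C/N_{k-l},\qquad\|\omega^M*a^{N_{k-l}}\|_\infty\le CN_{k-l}^{m-1}.
\]
Since $\sum_j\chi_{k-l}(x+j)\le1$, the first bound and (\ref{eq:mean}) give $|\rE_f\hat S_{k,l}-S_l|\le CN_k/N_{k-l}$. The second bound and Lemma~\ref{lem:linear}(b), applied to $\chi_{k-l}/h_{k-l}$, give $\|\hat S_{k,l}-\rE_f\hat S_{k,l}\|_p\le C_pN_k/N_{k-l}$. Here $N_k/N_{k-l}=2^{-l\beta/(2m)}$ and $\beta\ge1$. Lemma~\ref{lem:linear}(b) also gives
\[
\|\hat\theta_{k,M_{k,l}}-\rE_f\hat\theta_{k,M_{k,l}}\|_p\le C_p\,\sigma_k2^{-l(m-1)},\qquad0\le l\le k.
\]
For $1\le l\le k$ define
\[
W_l:=\sigma_k^{-1}|\hat\theta_{k,M_{k,l}}-\rE_f\hat\theta_{k,M_{k,l}}|+|\hat S_{k,l}-S_l|.
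\]
Using $m\ge2$, and (\ref{eq:bias-k}) when $l=0$, we conclude that
\begin{equation}\label{eq:W}
\|W_l\|_p\le C_p2^{-l/(2m)},\qquad0\le l\le k,\quad p\ge1.
\end{equation}

If $\hat l_k=l\ge1$, then $\hat S_{k,l}\le1/2$, and (\ref{eq:S}) gives $|\bar\theta_k-\theta_k|\le\sigma_k(1/2+W_l)$. For $\hat l_k=0$ the same inequality is trivial. Hence $\Delta_k\le(W_{\hat l_k}-1/2)_+$, and in particular
\[
\|\Delta_k\|_4\le\sum_{l=0}^k\|W_l\|_4\le C.
\]
This proves (\ref{eq:coverage}) when $\rho_k\ge\rho_\circ:=\min\{1/8,(4C_2)^{-3}\}$.

Let $\rho_k<\rho_\circ$, and put $l_0:=\lfloor\frac13\log_2(1/\rho_k)\rfloor\ge1$. Since $\rho_k\ge h_k$, we have $3l_0\le k+2$, and so $l_0\le k$. By (\ref{eq:S}), $S_{l_0}\le C_2\rho_k^{1/3}\le1/4$. Suppose that $W_l\le1/4$ for all $l\ge l_0$. Then $\hat S_{k,l_0}\le1/2$, so $\hat l_k\ge l_0$ and therefore $\Delta_k=0$. Markov's inequality and (\ref{eq:W}) now give
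\[
\rP_f\{\Delta_k>0\}\le\sum_{l=l_0}^k\rP_f\{W_l>1/4\}\le C_p2^{-pl_0/(2m)}\le C_p\rho_k^{p/(6m)}.
\]
Finally, $\|\Delta_k\|_2\le\|\Delta_k\|_4\,\rP_f\{\Delta_k>0\}^{1/4}$. The choice $p=24mr$ proves (\ref{eq:coverage}).

\medskip
(III). \emph{The total cost of non--coverage.} We show that
\begin{equation}\label{eq:total}
\sum_{k\in\cK}\sigma_k\|\Delta_k\|_2\le C\varphi(n).
\end{equation}
If $\bar q\ge1$, then $\rho_k=h_k\le n^{-\tau}$ and $\sigma_k\le1$ on $\cK$. By (\ref{eq:coverage}) with $r=1/\tau$, the sum is at most $C/n$.

Let $\bar q<1$, so that we are in the heavy zone. Let $h_\circ>0$ solve $h\bar N(h)^{1-\bar q}=1$. By (\ref{eq:sigma}),
\[
\sigma(h_\circ)=n^{-\bar q/(2m+\beta(1-\bar q))},\qquad
\sigma_k=\sigma(h_\circ)\Big(\frac{h_\circ}{h_k}\Big)^{1+\beta/(2m)},
\]
and $\rho_k\le h_k/h_\circ$ when $h_k\le h_\circ$. The exponent $1+\beta/(2m)$ lies in $[1,2)$. By (\ref{eq:coverage}) with $r=3$, the $k$th term of (\ref{eq:total}) is therefore at most $C\sigma(h_\circ)\min\{h_\circ/h_k,h_k/h_\circ\}$. The sum is thus at most $C\sigma(h_\circ)$.

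It remains to compare exponents. Since $\bar q/\alpha\ge1-\bar q$, formula (\ref{eq:rate}) gives
\[
\frac{\bar q}\nu\ge2\bar q+(2\gamma+1)(1-\bar q)+2m-1-s=2m+\beta(1-\bar q).
\]
The equality uses $s=\bar q$ when $\gamma=0$ and $s=1$ when $\gamma\ge1$. Hence $\sigma(h_\circ)\le n^{-\nu}$, and (\ref{eq:total}) follows.

\medskip
(IV). \emph{Conclusion.} By Lemma~\ref{lem:tails}, $f(0)\in[0,n]$ for large $n$. So $|\hat f_*-f(0)|\le n$, and the event $\Omega^c$ contributes at most $Cn^{-3/2}\log n$ to the risk. By (\ref{eq:taylor}), $|f(0)-\sum_k\theta_k|\le Cn^{-\alpha}$. Both quantities are $O(\varphi(n))$. For $k\in\cK$, (\ref{eq:projection}) gives
\[
|\Pi_{I_k}(\tilde\theta_k)-\theta_k|\le\min\{E_k,2\sigma_k\}+\sigma_k\Delta_k.
\]
Combining these facts with (\ref{eq:total}), we obtain
\[
\cR_n[\hat f_*,f]\le C\varphi(n)+\|\Gamma\one_\Omega\|_2,\qquad
\Gamma:=\sum_{k\notin\cK}E_k+\sum_{k\in\cK}\min\{E_k,2\sigma_k\}.
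\]
On $\Omega$, (\ref{eq:first}) bounds $\sum_kE_k$ by two geometric series, over $h_k<h_*$ and over $h_k\ge h_*$. Hence $\Gamma\le C\delta$, which proves (\ref{eq:with-log}).

Now let the error be non--exceptional, and let $q\le\alpha/(\alpha+1)$. Put $h_\diamond:=n^{-1/(2m(\alpha+1)+\beta)}$. Then
\[
h_\diamond^\alpha=\sigma(h_\diamond)=\varphi(n),\qquad h_\diamond\le n^{-2\tau},\qquad
h_*\le n^{-2\tau}\log n,\qquad\delta\le\varphi(n)\log n.
\]
On $\Omega$ we split $\Gamma$ into three parts.
\begin{itemize}
\item The levels with $h_k<h_\diamond$ contribute at most $C\sum_{h_k<h_\diamond}h_k^\alpha\le C\varphi(n)$.
\item The levels with $h_\diamond\le h_k\le n^{-\tau}$ have $\sigma_k\le\sigma(h_\diamond)\le1$, so they belong to $\cK$. They contribute at most $2\sum_{h_k\ge h_\diamond}\sigma_k\le C\varphi(n)$.
\item The levels with $h_k>n^{-\tau}$ have $h_k\ge h_*$. By (\ref{eq:first}) they contribute at most
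\[
C\delta(h_*n^\tau)^\varsigma\le C\varphi(n)(\log n)^{1+\varsigma}n^{-\tau\varsigma}\le C\varphi(n).
\]
\end{itemize}
This proves (\ref{eq:no-log}).
\end{proof}

\subsection{Proof of Theorem~\ref{th:price}}
\begin{proof}
Condition (\ref{eq:alpha-prime}) holds, so (\ref{eq:constrained}) is available with $f_0\in\sW_{\alpha',q}(A,B)$ and $f_1\in\sW_{\alpha,q}(A,B)$. Take $t:=C_1n/(\xi\log n)$. Then $e^{C_1n/(2t)}=n^{\xi/2}$, and the premise gives
\[
\cR_n[\hat f,f_1]\ge c\varphi(t)-n^{-\nu-\xi/2}.
\]
The first term has the order $\varphi(n/\log n)$, and the second is of smaller order.
\end{proof}

\subsection{Proof of Theorem~\ref{th:local}}
\begin{proof}
The minimax lower bound follows from Corollary~\ref{cor:holder}, because $\sH_\alpha(A)\subset\sH_\alpha^{\rm loc}(A)$. For the upper bound take $\bar\alpha\ge\alpha$ and $h:=n^{-1/(2m(\alpha+1)+\beta)}$, and use $T[K_h,a^{\bar N(h)}]$. At $x=0$, inequality (\ref{eq:taylor}) needs only the local H\"older condition. Inequality (\ref{eq:bias}) and Lemma~\ref{lem:linear}(b) hold for every density. The risk is therefore at most $C(h^\alpha+\sigma(h))=2Cn^{-\nu_0(\alpha)}$.

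For the second assertion, use the construction of Section~\ref{sec:proof-minimax} with $q=0$ and with both smoothness indices equal to $\alpha$. This falls in the heavy zone. Choose $f_\circ$ so that also $[f_\circ]_{\alpha'}\le A/2$. Replace the central tooth $\delta w(x/b)$ of $\Phi$ by $\delta w(4x)$. This can only increase $\Phi$, and it preserves (\ref{eq:Phi}) for the index $\alpha$. Hence $f_0$ and $f_1$ are still densities in $\sH_\alpha(A)$, and (\ref{eq:pair}) still holds.

The new $\Phi$ is constant on $[-1/4,1/4]$, so $f_0\in\sH_{\alpha'}^{\rm loc}(A)$. The proof is completed as for Theorem~\ref{th:price}.
\end{proof}

\subsection{Auxiliary Results}\label{sec:aux}
We use Bernstein's inequality in the following form; see \cite[Section 2.8]{BLM}. Let $L$ be bounded, let $v:=\rE_fL^2(Y)$, and let $T:=n^{-1}\sum_iL(Y_i)$. Then for every $x>0$
\begin{equation}\label{eq:bernstein}
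\rP_f\Big\{|T-\rE_fT|>\sqrt{\frac{2xv}n}+\frac{x\|L\|_\infty}n\Big\}\le2e^{-x}.
\end{equation}
Integrating this bound gives, for every $p\ge1$,
\begin{equation}\label{eq:moments}
\|T-\rE_fT\|_p\le C_p\Big(\sqrt{\frac vn}+\frac{\|L\|_\infty}n\Big).
\end{equation}

Let $f_Y(y):=\rE f(y-\epsilon)$ be the density of $Y$, and put $H_j:=\sup_{|y-j|\le1}f_Y(y)$.

\begin{lemma}\label{lem:tails}
If $\gamma\ge1$, then $\sum_jH_j\le2d+3$ for every density $f$. For any $\gamma\ge0$, if $f\in\sW_{\alpha,q}(A,B)$, then $\|f\|_\infty\le C$, and for all $N\ge1$ and $0<h\le1/4$
\begin{gather}
\mu(h,N)\le ChN^{1-\bar q},\label{eq:comb}\\
\sum_{N\le1+|j|\le2N}H_j\le CN^{1-s},\qquad
\sum_{|j|\le DN}(1+|j|)^{2m-2}H_j\le CV(N).\label{eq:blocks}
\end{gather}
\end{lemma}

\begin{proof}
If $\gamma\ge1$, then $\epsilon$ has a density that is bounded by $1$ and supported on $[0,d]$. Hence $H_j\le\rP_f\{|X-j|\le d+1\}$, and the first claim follows by summation.

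Let $f\in\sW_{\alpha,q}(A,B)$. Put $F_j:=\sup_{|x-j|\le1}f(x)$ and $\pi_j:=\rP_f\{|X-j|\le2\}$. Inequality (\ref{eq:taylor}), for a kernel with $\bar\alpha\ge\alpha$, gives $F_j\le C(\pi_j/b+b^\alpha)$ for all $0<b\le1$. Optimizing over $b$, we get
\[
F_j\le C\pi_j^{\alpha/(\alpha+1)}.
\]
In particular $\|f\|_\infty\le C$, and so $F_j\le C(1+|j|)^{-q}$. Since $\sum_j\pi_j\le5$, H\"older's inequality bounds the sum of $F_j$ over any $M$ indices by $CM^{1-\alpha/(\alpha+1)}$. Taking the better of these two bounds, we find that for each fixed $\varkappa\ge1$
\begin{equation}\label{eq:F}
\sum_{N/\varkappa\le1+|j|\le\varkappa N}F_j\le C_\varkappa N^{1-\bar q}.
\end{equation}
This proves (\ref{eq:comb}), because $\mu(h,N)\le2h\sum_{j\in J_N}F_j$.

Next, $H_j\le\sum_{i=0}^dF_{j-i}$. So (\ref{eq:F}) bounds the first sum in (\ref{eq:blocks}) by $CN^{1-\bar q}$. If $\gamma\ge1$, this sum is also at most $2d+3$. By (\ref{eq:qs}) it is at most $CN^{1-s}$ in all cases. For a non--exceptional error, the second bound in (\ref{eq:blocks}) follows by summing over dyadic blocks. For an exceptional error it is the first claim of the lemma.
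\end{proof}

For $0<h\le1/4$, call a smooth function $\psi$ an \emph{$h$--atom} if it is supported on $[-h,h]$ and satisfies $\|\psi\|_\infty\le Ch^{-1}$ and $\|\psi^{(\gamma)}\|_\infty\le Ch^{-\gamma-1}$, for a fixed constant $C$. Thus $K_h$ is an $h$--atom, while $\psi_k$ and $\chi_k/h_k$ are $h_k$--atoms.

\begin{lemma}\label{lem:linear}
Let $\psi$ be an $h$--atom.
\begin{itemize}
\item[(a)] If $f\in\sW_{\alpha,q}(A,B)$, $N\ge1$ and $L:=L[\psi,a^N]$, then
\[
|\rE_fL(Y)-\rE_f\psi(X)|\le CN^{-\bar q},\qquad
\rE_fL^2(Y)\le\frac{CV(N)}{h^{2\gamma+1}},\qquad
\|L\|_\infty\le\frac{CN^{m-1}}{h^{\gamma+1}}.
\]
\item[(b)] If $h\ge1/n$, then for every density $f$, every finitely supported sequence $a$ and every $p\ge1$,
\[
\|T[\psi,a]-\rE_fT[\psi,a]\|_p\le\frac{C_p\|a\|_\infty}{h\bar N(h)^m}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The summands of $L:=L[\psi,a]$ have disjoint supports. Therefore
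\begin{equation}\label{eq:L}
\|L\|_\infty\le\frac{C\|a\|_\infty}{h^{\gamma+1}},\qquad
\rE_fL^2(Y)\le\frac C{h^{2\gamma+1}}\sum_ja_j^2H_{-j}.
\end{equation}
The first bound in (a) follows from (\ref{eq:bias}) and (\ref{eq:comb}). The other two follow from (\ref{eq:L}), Lemma~\ref{lem:inverse} and (\ref{eq:blocks}).

For (b) we use (\ref{eq:moments}) and (\ref{eq:L}). If $\gamma=0$, the norm is at most $C_p\|L\|_\infty/\sqrt n\le C_p\|a\|_\infty/(h\sqrt n)$, and $\bar N(h)^m=\sqrt n$. If $\gamma\ge1$, then $\sum_jH_j\le2d+3$, so the norm is at most
\[
\frac{C_p\|a\|_\infty}{\sqrt{nh^{2\gamma+1}}}\Big(1+\frac1{\sqrt{nh}}\Big).
\]
Since $nh\ge1$ and $h\bar N(h)^m=\sqrt{nh^{2\gamma+1}}$, this proves (b).
\end{proof}

\end{document}
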